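# Nyström Spectral Clustering with Optimal Dependence on the Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of affinity-matrix columns needed for spectral clustering depends on the eigengap $\gamma$. Suppose the affinities lie in $[0,1]$ and all degrees and cluster sizes are at least $n/\mu$. We give a Nyström-type algorithm, with running time linear in $n$, that reads $O(\mu\gamma^{-1/2}\log(2\mu)+\mu\log(1/\eta))$ columns in two rounds. Its embedding meets the conductance bound known for exact eigenvectors, up to a constant factor and an additive $\eta$. Every algorithm, however adaptive, needs $\Omega(\mu\gamma^{-1/2})$ columns. For $k$ balanced dense clusters under the assumptions of Ng, Jordan and Weiss, $O(k\gamma^{-1/2}\log(2k)+k\log(1/\eta))$ uniform columns suffice, and the first term is optimal, logarithm included. The guarantee of Choromanska et al. requires $\Omega(k^9/\gamma^8)$ columns and exact degrees, and arguments from the best spectral-norm Nyström bounds require order $k/\gamma$ columns.

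**Keywords:** spectral clustering, Nyström method, column sampling, eigengap, performance guarantees, lower bounds

## 1 Introduction

Spectral clustering finds groups that are well connected without being compact, such as chains and rings. Its main cost is the affinity matrix, which has $n^2$ entries. The Nyström method (Williams and Seeger, 2001; Fowlkes et al., 2004) avoids this cost by reading only $l\ll n$ columns. Elongated clusters, however, have a small eigengap $\gamma$, and a small gap makes the eigenvectors sensitive to sampling. We study how fast $l$ must grow as $\gamma$ shrinks.

Our starting point is Theorem 5 of Choromanska et al. (2013), which extends the guarantee of Ng et al. (2001) to a Nyström approximation of the Laplacian. It states that the embedded points lie near $k$ orthonormal vectors, one per cluster. Its hypotheses force $l=\Omega(k^9/\gamma^8)$, and its bound falls below $\eta$ only when $l=\Omega(k^{13}/(\gamma^8\eta^4))$. Several of the hypotheses concern the random approximation itself. The theorem also assumes that columns of the exact Laplacian are sampled, which requires all the degrees.

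Later work has bounded the perturbation of the normalized kernel matrix (Wang and Lerman, 2015; Pourkamali-Anaraki, 2020) or turned to the kernel $k$-means objective (Wang et al., 2019). The survey of Tremblay and Loukas (2019) points to inexact degrees and the lack of end-to-end guarantees. Qing (2026) proves a Davis–Kahan bound under column sampling, with an error that grows as the inverse square root of the sampled fraction. The strongest general tools we know are spectral-norm Nyström bounds (Musco and Musco, 2017; Bhattacharjee et al., 2026). For bounded entries they give error $\varepsilon n$ from $\tilde O(1/\varepsilon)$ columns of a positive semidefinite matrix, or $\tilde O(\varepsilon^{-2}\log n)$ columns of a symmetric one. When the degrees are of order $n/\mu$, a perturbation argument needs $\varepsilon\lesssim\gamma/\mu$. It therefore needs order $\mu/\gamma$ columns, even for constant accuracy.

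This paper shows that the correct order is $\mu/\sqrt\gamma$, up to a factor $\log\mu$. Our algorithm modifies that of Choromanska et al. (2013). It samples the affinity matrix, is not given the degrees, and does not require positive semidefiniteness. All of our assumptions concern the input. We use the Nyström extension only to build a trial space, and then solve a Rayleigh–Ritz problem with a sampled Laplacian. The square root arises because each edge can be seen from either endpoint.

Several ingredients come from elsewhere. Orienting edges by degree is due to Chiba and Nishizeki (1985), and it explains the square-root cost of estimating an average degree (Feige, 2006; Eden et al., 2017). We apply it to edge leverage scores (Spielman and Srivastava, 2011) in their ridge form (Calandriello et al., 2018). Estimating leverage from a uniform pilot sample follows Cohen et al. (2015). Galerkin approximation of Laplacians is studied by Cabannes and Bach (2024). Incoherence of the leading eigenvectors of bounded matrices is also central in Bhattacharjee et al. (2026).

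## 2 Approach

### 2.1 Spectral Clustering Algorithm

Let $A$ be a symmetric nonnegative $n\times n$ affinity matrix with degrees $d_i=\sum_jA_{ij}$. Put
$$D=\operatorname{diag}(d_i),\qquad K=D-A,\qquad L=D^{-1/2}KD^{-1/2}.$$
The algorithm of Ng et al. (2001) forms the matrix of the bottom $k$ eigenvectors of $L$, scales its rows to unit length, and clusters the resulting matrix $Y$ by rows.

Let $S_1,\dots,S_k$ be the true clusters, with sizes $n_a$, volumes $v_a=\sum_{i\in S_a}d_i$ and indicator vectors $\mathbf 1_a$. We measure a matrix $Y$ with rows $y_i\in\mathbb R^k$ by the same quantity as Ng et al. (2001) and Choromanska et al. (2013):
$$\operatorname{err}(Y)=\min_{r_1,\dots,r_k\text{ orthonormal}}\ \frac1n\sum_{a=1}^k\sum_{i\in S_a}\|y_i-r_a\|^2 .$$
For $i\in S_a$ let $\bar d_i=\sum_{j\in S_a}A_{ij}$, and put $\bar A_{ij}=A_{ij}/(\bar d_i\bar d_j)^{1/2}$. The classical assumptions are as follows.

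- **A1.** Each block $(\bar A_{ij})_{i,j\in S_a}$ has second largest eigenvalue at most $1-\gamma$.
- **A2.** $\sum_{i\in S_a,j\in S_b}\bar A_{ij}^2\le\epsilon_1$ for $a\ne b$.
- **A3.** $(d_i-\bar d_i)/\bar d_i\le\epsilon_2(\sum_{j,j'\in S_a}\bar A_{jj'}^2)^{-1/2}$ for $i\in S_a$.
- **A4.** $\bar d_i\ge\sum_{j\in S_a}\bar d_j/(\mathcal C_0n_a)$ for $i\in S_a$.

**Theorem 1 (Ng et al. (2001)).** *Assume A1–A4 and let $\epsilon^2=k(k-1)\epsilon_1+k\epsilon_2^2$. If $\gamma>(2+\sqrt2)\epsilon$, exact spectral clustering satisfies*
$$\operatorname{err}(Y)\le 4\mathcal C_0(4+2\sqrt k)^2\frac{\epsilon^2}{(\gamma-\sqrt2\epsilon)^2}.$$

The theorem of Choromanska et al. (2013) has the same form. Its $\epsilon_1$, however, is at least $(64k/l)^{1/4}$, even if no affinity crosses between clusters. This gives the sample sizes quoted in the introduction.

### 2.2 Column Sampling for Laplacian Approximation

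Column $j$ of $A$ determines the Laplacian of a star,
$$K_j=\tfrac12\sum_iA_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad \sum_jK_j=K .$$
Given a distribution $p$ on the columns, a *star estimate of size $l$* is $\frac1l\sum_{t=1}^lK_{j_t}/p_{j_t}$, where the $j_t$ are drawn independently from $p$. It is positive semidefinite and has mean $K$. We control such averages by the matrix Chernoff inequality in the following form.

**Theorem 2 (Tropp (2012)).** *Let $H_1,\dots,H_l$ be i.i.d. positive semidefinite $m\times m$ matrices with mean $H$. Suppose $H_t\preceq\tau(H+\lambda I)$ almost surely, where $\tau\ge1$ and $\lambda>0$. With probability at least $1-2me^{-l/(16\tau)}$,*
$$\tfrac12(H+\lambda I)\preceq\frac1l\sum_tH_t+\lambda I\preceq2(H+\lambda I).$$

This is Tropp's Theorem 1.1 applied to the matrices $l^{-1}(H+\lambda I)^{-1/2}(H_t+\lambda I)(H+\lambda I)^{-1/2}$. Their means sum to $I$ and their norms are at most $2\tau/l$.

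We sample with replacement throughout. A uniform sample with replacement can be simulated from one of the same size without replacement, so our upper bounds hold in both models.

## 3 Fast Spectral Clustering Algorithm

---

**Algorithm 1** Nyström–Ritz spectral clustering

**Input:** access to $A$; parameters $k,\mu,\gamma$; sample sizes $l_0,l_1$; a sampling rule.
**Output:** an embedding $Y$ and a $k$-clustering.

1. Read uniform columns $j_1,\dots,j_{l_0}$. Set $\hat d_i=\frac n{l_0}\sum_tA_{ij_t}$, $w_i=\max\{\hat d_i,\frac n{2\mu}\}$ and $W=\operatorname{diag}(w_i)$.
2. Form $B\in\mathbb R^{n\times l_0}$ with $B_{it}=\sqrt{n/l_0}\,A_{ij_t}/\sqrt{w_id_{j_t}}$.
3. Let $U\in\mathbb R^{n\times m}$ hold orthonormal eigenvectors of $BB^\top$ for all eigenvalues at least $1/2$. Put $F=W^{-1/2}U$, with rows $f_i^\top$, and $g_{ij}=f_i-f_j$.
4. Using fresh samples, form $\hat K$ by one of three rules.
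   - *Uniform.* Take a star estimate of size $l_1$ with $p_j=1/n$.
   - *Adaptive.* Take a uniform star estimate $\hat K_0$ of size $l_1$ and put $G=F^\top\hat K_0F+\sqrt\gamma I$. Read further uniform columns $i_1,\dots,i_{l_1}$, and for every $j$ set
   $$s_j=\frac n{2l_1}\sum_tA_{ji_t}\,g_{ji_t}^\top G^{-1}g_{ji_t},\qquad p_j=\frac1{2n}+\frac{s_j}{2\sum_is_i}.$$
   Use $p_j=1/n$ if all scores vanish. Take a star estimate of size $l_1$ from $p$.
   - *Entrywise.* Average $\frac{n^2}2A_{ij}(e_i-e_j)(e_i-e_j)^\top$ over $l_1$ uniform pairs $(i,j)$.
5. Let $Z$ hold the bottom $k$ eigenvectors of $\hat M=F^\top\hat KF$, padded with zero columns if $m<k$. Put $X=UZ$.
6. Normalize the rows of $X$ to obtain $Y$, replacing a zero row by any unit vector. Cluster the rows of $Y$.

---

The only exact degrees used are those of sampled columns. Up to scaling and the floor on $w_i$, the matrix $B$ is the normalized sample of Choromanska et al. (2013), and the same normalization appears in Dhillon (2001). The columns of $U$ are the Nyström extensions of right singular vectors of $B$. In the adaptive rule only the last $l_1$ columns depend on the data, so it takes two rounds.

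**Theorem 3.** *Suppose $l_0\ge k$ and Algorithm 1 reads $N$ entries, each at cost $c$. Its running time is $O(N(c+l_0))+\Gamma$, where $\Gamma$ is the cost of clustering the rows. For the column rules $N\le n(l_0+3l_1)$, and for the entrywise rule $N=nl_0+l_1$.*

*Proof.* The singular value decomposition of $B$ costs $O(nl_0^2)$, and $m\le l_0$. The sampled Laplacians have $O(N)$ nonzero entries, so $\hat M$ and $G$ cost $O(Nm+nm^2)$. Once $FG^{-1/2}$ is formed, the scores cost $O(Nm)$. Forming $X$ and $Y$ costs $O(nl_0^2)$. ∎

## 4 Performance Guarantees

We make two assumptions. Eigenvalues are listed in increasing order, and $\lambda_{k+1}=\infty$ for a matrix of order at most $k$.

- **B1 (density).** $A_{ij}\in[0,1]$, every $d_i\ge n/\mu$, and every $n_a\ge n/\mu$.
- **B2 (gap).** $\lambda_{k+1}(L)\ge\gamma$, where $0<\gamma\le1$.

For balanced clusters with nearly all-ones blocks, $\mu=\Theta(k)$. Let $K_{\rm in}\preceq K$ be the Laplacian of the edges inside clusters. One part of the main theorem uses the following stronger form of B2, which corresponds to A1.

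- **B2′.** $\lambda_{k+1}(D^{-1/2}K_{\rm in}D^{-1/2})\ge\gamma$.

Put $n_*=\max_an_a$ and $\mathcal C=\max_a\max_{i\in S_a}v_a/(n_ad_i)$, the analogue of the constant in A4. Assumption B1 gives
$$k\le\mu,\qquad \mathcal C\le\mu,\qquad v_a\ge n^2/\mu^2.$$
To measure the affinity between clusters, let $A^a_{ij}=A_{ij}$ if exactly one of $i,j$ lies in $S_a$, and $A^a_{ij}=0$ otherwise. Define
$$c_a(i)=\sum_jA^a_{ij},\qquad q_a(i)=c_a(i)^2+\frac n\mu\sum_j(A^a_{ij})^2,$$
$$\phi_a=\frac1{2v_a}\sum_ic_a(i),\qquad \psi_a=\frac1{v_a}\sum_i\frac{q_a(i)}{d_i},\qquad \xi=\sum_a\sum_{i\in S_a,\,j\notin S_a}\frac{A_{ij}^2}{d_id_j}.$$
Here $\phi_a$ is the conductance of $S_a$, while $\psi_a$ and $\xi$ are quadratic quantities of the kind bounded by A2 and A3. Since $q_a(i)\le2d_ic_a(i)$, we have $\psi_a\le4\phi_a$.

We first state the results, and then prove the lemmas that lead to them.

### 4.1 Main Result

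**Theorem 4.** *There is an absolute constant $C$ with the following property. Assume B1 and B2, let $\eta\in(0,1]$, and take $l_0\ge C\mu\log\frac{2\mu}{\gamma\eta}$. Suppose one of the following holds.*

*(a) The rule is uniform and $l_1\ge C\mu\sqrt{\nu/\gamma}\,\log(2\mu)$, where $\nu=\min\{\mu,1/\gamma\}$. Under B2′ one may instead take $\nu=\mu n_*/n+\xi/\gamma$.*

*(b) The rule is adaptive and $l_1\ge C\mu\gamma^{-1/2}\log(2\mu)$.*

*(c) The rule is entrywise and $l_1\ge C\mu^2\gamma^{-1}\log(2\mu)$.*

*Then with probability at least $0.9$, Algorithm 1 satisfies*
$$\operatorname{err}(Y)\le C\left(\mathcal C\,\frac{n_*}n\sum_{a=1}^k\min\Big\{\frac{\phi_a}\gamma,\frac{\psi_a}{\gamma^2}\Big\}+\eta\right).\tag{1}$$

The term $\phi_a/\gamma$ is the bound given by the structure theorem for *exact* eigenvectors (Peng et al., 2017; Macgregor and Sun, 2022). Sampling thus costs a constant factor and an additive term that decays exponentially in $l_0/\mu$. In the balanced, nearly block diagonal regime considered by Choromanska et al. (2013), we obtain the following.

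**Corollary 1.** *Assume A1–A3 with $\epsilon\le\gamma\le1$. Suppose $A_{ij}\in[0,1]$, $\bar d_i\ge n/(\alpha k)$ and $n_a\le\alpha n/k$ for some $\alpha\ge1$. Then*
$$l=O_\alpha\Big(\frac{k\log(2k)}{\sqrt\gamma}+k\log\frac1\eta\Big)$$
*uniform columns suffice to obtain, with probability at least $0.9$,*
$$\operatorname{err}(Y)\le O_\alpha\Big(\min\Big\{\frac{\epsilon^2}{k\gamma^2},\ \frac{\sum_a\phi_a}{k\gamma}\Big\}\Big)+\eta .$$

Here $\epsilon$ depends only on the input. The next theorem shows that these column counts are essentially the smallest possible.

**Theorem 5.** *Let $k,R\ge2$ and $b\ge1$ be integers, and let $g$ be a positive multiple of $k$. Put $n=4gRb$, $\mu=16g$ and $\gamma=1/(8R^2)$. There is a distribution on inputs satisfying B1, B2′ and A1, with equal cluster sizes and no affinity between clusters, for which the following hold. Each input is a positive semidefinite matrix with its diagonal set to zero.*

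*(i) Any algorithm that reads at most $gR/24=\Theta(\mu/\sqrt\gamma)$ columns, chosen adaptively, has $\operatorname{err}(Y)\ge1/128$ with probability at least $1/3$.*

*(ii) If $g\ge144$, any algorithm that reads at most $\frac14gR\ln g$ uniform columns has $\operatorname{err}(Y)\ge1/(128\sqrt g)$ with probability at least $1/3$.*

On these inputs the right side of (1) is $C\eta$. Hence, for constant $\eta$, Theorem 4(b) is optimal up to the factor $\log(2\mu)$. Taking $g=k$ shows that the count in Corollary 1 is optimal for uniform sampling, up to a constant factor, when $\eta$ is a small constant multiple of $k^{-1/2}$. We do not know whether the factor $\sqrt\nu$ in (a) is needed by every one-round algorithm.

The lower bound concerns whole columns. If single entries may also be read, as in Fetaya et al. (2015) and He et al. (2025), part (c) uses $O(n\mu\log\frac{2\mu}{\gamma\eta}+\mu^2\gamma^{-1}\log(2\mu))$ entries.

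The success probability can be raised to $1-\delta$ by the usual median argument. Let $\operatorname{dist}(Y,Y')=\min_On^{-1/2}\|Y-Y'O\|_F$ over orthogonal $O$. This is a pseudometric, and $\operatorname{err}(Y)$ is the squared distance to the cluster indicator matrix. Make $O(\log(1/\delta))$ independent runs in parallel, and keep the run that is the center of the smallest ball containing a strict majority of them. If a strict majority lie within distance $\rho$ of the indicator matrix, the chosen run lies within $3\rho$.

### 4.2 Theoretical Analysis

We write $\lesssim$ for inequality up to an absolute constant that does not depend on $C$. An event is *likely* if its probability is at least $0.99$. For the samples in step 4, this probability is conditional on all earlier samples. By Markov's inequality, a nonnegative variable is likely at most $100$ times its mean. The proof for each rule uses at most eight likely events. Put
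$$M_j=F^\top K_jF=\tfrac12\sum_iA_{ij}g_{ij}g_{ij}^\top,\qquad M=\sum_jM_j=F^\top KF,\qquad \lambda=\gamma/16 .$$

The first lemma holds for every outcome of the sample.

**Lemma 1.** *We have $\|B\|\le1$ and $m\le2\mu$. The rows of $B$ and $U$ have squared norm at most $\mu/n$ and $2\mu/n$, respectively. Moreover, $\|f_i\|^2\le2\mu/(nw_i)$ and $\|g_{ij}\|^2\le16\mu^2/n^2$.*

*Proof.* By Cauchy–Schwarz,
$$(x^\top By)^2\le\Big(\sum_{i,t}x_i^2\frac{nA_{ij_t}}{l_0w_i}\Big)\Big(\sum_{i,t}y_t^2\frac{A_{ij_t}}{d_{j_t}}\Big)\le\|x\|^2\|y\|^2.$$
Since $A_{ij}/d_j\le\mu/n$, we have $\sum_tB_{it}^2\le(\mu/n)\hat d_i/w_i\le\mu/n$. The inequality $UU^\top\preceq2BB^\top$ bounds the rows of $U$, and taking traces bounds $m$. The last two bounds follow from $F=W^{-1/2}U$ and $w_i\ge n/(2\mu)$. ∎

Call $i$ *good* if $d_i/2\le\hat d_i\le2d_i$, and *bad* otherwise. Let $\beta n$ be the number of bad points. Good points have $w_i=\hat d_i$. All points have $w_i\le n$ and $d_i/w_i\le2\mu$. Put $\omega_a=\sum_{i\in S_a}w_i$.

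**Lemma 2.** *It is likely that $\beta\le\eta\gamma^2/(1000\mu^6)$. On this event:*

1. *$v_a/4\le\omega_a\le3v_a$.*
2. *$\lambda_{k+1}(M)\ge4\lambda$. Under B2′, also $\lambda_{k+1}(F^\top K_{\rm in}F)\ge4\lambda$.*
3. *$\operatorname{tr}M_j\le8\mu^2/n$ for all $j$, and $M_j\preceq(6\mu/n)I$ for good $j$.*
4. *$\sum_iq_a(i)/w_i\le v_a(2\psi_a+4\beta\mu^3)$.*

*Proof.* The sum $\sum_tA_{ij_t}$ has independent terms in $[0,1]$ and mean at least $l_0/\mu$. Chernoff's inequality gives $\mathbb E\beta\le2e^{-l_0/(8\mu)}$, and the first claim follows for large $C$.

For item 1, note that $(v_a-\beta n^2)/2\le\omega_a\le2v_a+\beta n^2$ and $\beta n^2\le v_a/2$.

For item 2, summing over good rows of $U$ gives $F^\top DF\succeq\frac12(1-2\beta\mu)I\succeq I/4$. By B2, $x^\top Kx\ge\gamma x^\top Dx$ on a subspace of codimension $k$. Its preimage under $F$ has codimension at most $k$, so the Courant–Fischer theorem gives $\lambda_{k+1}(M)\ge\gamma/4$. The same argument applies to $K_{\rm in}$.

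The trace bound in item 3 follows from Lemma 1. For good $j$,
$$M_j\preceq F^\top F+d_jf_jf_j^\top\preceq(2\mu/n+4\mu/n)I.$$

In item 4, the good points contribute at most $2v_a\psi_a$. Since $q_a(i)\le2n^2$, the bad points contribute at most $4\beta\mu n^2\le4\beta\mu^3v_a$. ∎

From now on, all conclusions are asserted on the event of Lemma 2. The next lemma shows that the trial space nearly contains the cluster indicators. Define
$$x_a=W^{1/2}\mathbf 1_a,\qquad z_a=U^\top x_a,\qquad \rho_a=x_a-Uz_a,\qquad u_a=W^{-1/2}\rho_a .$$
Thus $\|x_a\|^2=\omega_a$ and $Fz_a=\mathbf 1_a-u_a$.

**Lemma 3.** *It is likely that*
$$\sum_a\frac{\|\rho_a\|^2+u_a^\top Ku_a}{v_a}\lesssim\sum_a\psi_a+\beta\mu^5.$$

*Proof.* Let $b_a\in\mathbb R^{l_0}$ have entries $\sqrt{nd_{j_t}/l_0}\,\mathbf 1_a(j_t)$. The definition of $U$ and the bound $\|B\|\le1$ give
$$\|\rho_a\|\le2\|(I-BB^\top)x_a\|\le2\|x_a-Bb_a\|+2\|b_a-B^\top x_a\|.$$
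Entry $t$ of $b_a-B^\top x_a$ has square $nc_a(j_t)^2/(l_0d_{j_t})$. Hence $\mathbb E\|b_a-B^\top x_a\|^2\le v_a\psi_a$.

Put $\hat c_a(i)=\frac n{l_0}\sum_tA^a_{ij_t}$. Since $l_0\ge\mu$,
$$\mathbb E\hat c_a(i)^2\le c_a(i)^2+\frac n{l_0}\sum_j(A^a_{ij})^2\le q_a(i).$$
For good $i$, entry $i$ of $x_a-Bb_a$ is $\pm\hat c_a(i)/\sqrt{w_i}$. For bad $i$, it is a difference of two numbers in $[0,\sqrt{w_i}]$, so its square is at most $n$. Therefore $\|\rho_a\|^2\le8T_a+8\beta\mu^2v_a$, where
$$T_a=2\sum_i\hat c_a(i)^2/d_i+\|b_a-B^\top x_a\|^2 .$$
The unconditional mean of $T_a$ is at most $3v_a\psi_a$. So it is likely that $\sum_aT_a/v_a\le300\sum_a\psi_a$.

By Lemma 1, $|\rho_a(i)|\le\sqrt n+n\sqrt{2\mu/n}$, and hence $\rho_a(i)^2\le6\mu n$. Using $K\preceq2D$ and separating good and bad points,
$$u_a^\top Ku_a\le2\sum_i\frac{d_i}{w_i}\rho_a(i)^2\le4\|\rho_a\|^2+24\beta\mu^4v_a.$$
Summing over the $k\le\mu$ clusters proves the lemma. ∎

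Lemma 3 bounds the residual and its energy by the affinity between clusters, up to the negligible contribution of the bad points. The remaining task is to keep a constant fraction of the gap:
$$\lambda_{k+1}(\hat M)\ge\gamma/64.\tag{2}$$
This is only a lower bound on $\hat M$, so the analysis may discard sampled edges.

**Lemma 4.** *In case (a) of Theorem 4, (2) holds on the intersection of at most two likely events.*

*Proof.* We treat the two choices of $\nu$ together. For the first, regard all points as one *group*. For the second, let the groups be the clusters. Let $E$ be the set of unordered pairs of good points in a common group, and put $M_E=\sum_{\{i,j\}\in E}A_{ij}g_{ij}g_{ij}^\top$.

At most $\beta n^2$ pairs have a bad endpoint. Their total contribution has norm at most $16\beta\mu^2\le2\lambda$. By Lemma 2, $\lambda_{k+1}(M_E)\ge2\lambda$.

*Assigning the edges.* For $\{i,j\}\in E$ define
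$$h_{ij}=A_{ij}g_{ij}^\top(M_E+\lambda I)^{-1}g_{ij}\le h_*:=\frac{16\mu^2}{\lambda n^2},\qquad h_j=\sum_{i:\{i,j\}\in E}h_{ij}.$$
Let $T$ be the largest total of $h_{ij}$ over the pairs within one group. Assign each pair to the endpoint with the smaller value of $h_j$, breaking ties arbitrarily.

If $h_j>0$, at most $2T/h_j$ points $i$ in the group of $j$ have $h_i\ge h_j$. The total of $h_{ij}$ over the pairs assigned to $j$ is therefore at most
$$\min\{h_j,\ 2Th_*/h_j\}\le\sqrt{2Th_*}.$$
This also holds if $h_j=0$. Let $H_j$ be $n$ times the sum of $A_{ij}g_{ij}g_{ij}^\top$ over the pairs assigned to $j$. For uniform $j$, its mean is $M_E$. Since the norm of a positive semidefinite matrix is at most its trace,
$$H_j\preceq\mu\sqrt{32T/\lambda}\,(M_E+\lambda I).$$
We also have $H_j\preceq2nM_j$, and $H_j=0$ for bad $j$. By Lemma 2, $H_j\preceq(12\mu/\lambda)(M_E+\lambda I)$. Thus Theorem 2 applies with
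$$\tau\lesssim\mu\min\{\sqrt{(1+T)/\gamma},\ 1/\gamma\}.$$
Provided that $\tau\lesssim\mu\sqrt{\nu/\gamma}$, it is likely that the average of $H_j$ over the sampled columns is at least $\frac12M_E-\frac\lambda2I$. That average is at most $2\hat M$, so $\lambda_{k+1}(\hat M)\ge\lambda/4$, which is (2).

For the first choice of $\nu$, the proviso follows from $T\le m\le2\mu$. For the second, it suffices to show that $T\lesssim\nu$ is likely.

*The total leverage of one cluster.* Obtain $B_0$ from $B$ by zeroing each entry $(i,t)$ for which $i$ and $j_t$ lie in different clusters. The entries of $B$ are nonnegative, so $\|B_0\|\le1$. The good rows contribute at most
$$\frac{2n}{l_0}\sum_t\ \sum_{i\text{ outside the cluster of }j_t}\frac{A_{ij_t}^2}{d_id_{j_t}}$$
to $\|B-B_0\|_F^2$, and this variable has unconditional mean $2\xi$. The bad rows contribute at most $\beta\mu$. So it is likely that $\|B-B_0\|_F^2\le200\xi+\beta\mu$.

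Let $P$ project onto the eigenvectors of $B_0B_0^\top$ with eigenvalue at least $1/4$. It is block diagonal with respect to the clusters. By Lemma 1, its block on $S_a$ has rank at most $4\mu n_a/n$.

Let $u$ be a column of $U$, and let $u'$ be a unit eigenvector of $B_0B_0^\top$ with eigenvalue below $1/4$. Then $|u^\top u'|\le4|u^\top(BB^\top-B_0B_0^\top)u'|$. Squaring and summing, as in the Davis–Kahan theorem, gives
$$\|(I-P)U\|_F\le4\|BB^\top-B_0B_0^\top\|_F\le8\|B-B_0\|_F.$$

Let $K^{(a)}$ be the Laplacian of the pairs of $E$ inside $S_a$, and put $N_a=W^{-1/2}K^{(a)}W^{-1/2}$. This matrix is supported on the good points of $S_a$, so $\|N_a\|\le4$. Put $Q_a=U^\top N_aU\preceq M_E$. The total leverage in $S_a$ is
$$\operatorname{tr}\big(Q_a(M_E+\lambda I)^{-1}\big)\le\operatorname{tr}\big(Q_a(Q_a+\lambda I)^{-1}\big)\le\frac{4\mu n_a}n+\frac{\|N_a^{1/2}(I-P)U\|_F^2}\lambda.$$
For the last step, $N_a^{1/2}PU$ has some rank $r\le4\mu n_a/n$. Each of the $r$ largest eigenvalues of $Q_a$ contributes at most one. By the Eckart–Young theorem, the remaining eigenvalues sum to at most the displayed squared norm.

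Hence $T\lesssim\mu n_*/n+(\xi+\beta\mu)/\gamma\lesssim\nu$, since $\beta\mu/\gamma\le1\le\mu n_*/n$. ∎

The adaptive rule removes the factor $\sqrt\nu$. A column of high leverage may be missed by a uniform sample, but by symmetry its leverage can be estimated from the corresponding row.

**Lemma 5.** *In cases (b) and (c) of Theorem 4, (2) holds on the intersection of at most five likely events.*

*Proof.* In case (c), each sampled term of $\hat M$ is at most $8\mu^2I$. Theorem 2 with $\tau=8\mu^2/\lambda$ makes it likely that $\hat M\succeq\frac12M-\frac\lambda2I$, and (2) follows. For case (b), put $\theta=\sqrt\gamma$.

*The pilot sample.* For uniform $j$, the matrix $nM_j\mathbf 1[j\text{ good}]$ has mean $M_{\rm good}=\sum_{j\text{ good}}M_j$ and is at most $6\mu I$. Apply Theorem 2 with ridge $\theta$ and $\tau=6\mu/\theta$. Its conclusion is likely.

We have $\operatorname{tr}(M-M_{\rm good})\le8\beta\mu^2\le\theta/100$. So it is also likely that the bad columns contribute trace at most $\theta$ to $F^\top\hat K_0F$. Together these events give
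$$\tfrac14(M+\theta I)\preceq G\preceq3(M+\theta I).$$

*The scores.* Condition on $G$. The mean of $s_j$ is $\sigma_j=\operatorname{tr}(G^{-1}M_j)$, and $\sum_j\sigma_j\le4m\le8\mu$. It is therefore likely that $\sum_js_j\le800\mu$.

Call $j$ *missed* if $\sigma_j>\mu/n$ and $s_j<\sigma_j/2$. Since $G\succeq\theta I$, the score $s_j$ is a sum of independent terms in $[0,8\mu^2/(l_1n\theta)]$. By Chernoff's inequality, $j$ is missed with probability at most $e^{-l_1\theta/(64\mu)}$. Hence
$$\mathbb E\sum_{j\text{ missed}}\operatorname{tr}\big((M+\lambda I)^{-1}M_j\big)\le m\,e^{-l_1\theta/(64\mu)}\le\frac1{400}.$$
It is likely that this sum is at most $1/4$. In that case $M'=\sum_{j\text{ not missed}}M_j$ satisfies $M'+\lambda I\succeq\frac34(M+\lambda I)$.

*The final sample.* If $j$ is not missed, then $p_j\ge\sigma_j/(3200\mu)$. This follows from $p_j\ge1/(2n)$ when $\sigma_j\le\mu/n$, and from $s_j\ge\sigma_j/2$ otherwise. Since $M_j\preceq\sigma_jG$ and $\theta\ge\lambda$,
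$$\frac{M_j}{p_j}\preceq9600\mu(M+\theta I)\preceq12800\,\frac{\mu\theta}\lambda\,(M'+\lambda I).$$
Here $\theta/\lambda=16/\sqrt\gamma$. Apply Theorem 2 to $M_j\mathbf 1[j\text{ not missed}]/p_j$ with $j$ drawn from $p$. It is likely that
$$\hat M+\lambda I\succeq\tfrac12(M'+\lambda I)\succeq\tfrac38(M+\lambda I).$$
Then $\lambda_{k+1}(\hat M)\ge7\lambda/8$, which implies (2). ∎

The last lemma supplies the quadratic term in (1).

**Lemma 6.** *For each rule, conditionally on everything before the final $l_1$ draws,*
$$\mathbb E\|F^\top\hat K\mathbf 1_a\|^2\le3\sum_iq_a(i)/w_i .$$

*Proof.* Write $q=\sum_iq_a(i)/w_i$. The mean of the vector $F^\top\hat K\mathbf 1_a$ satisfies
$$\|F^\top K\mathbf 1_a\|^2\le\|W^{-1/2}K\mathbf 1_a\|^2=\sum_ic_a(i)^2/w_i\le q.$$
It remains to bound the variance by $2q$.

For the column rules, $F^\top K_j\mathbf 1_a=\pm\frac12\big(\sum_iA^a_{ij}f_i-c_a(j)f_j\big)$. Since $U$ has orthonormal columns, Lemma 1 gives
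$$\|F^\top K_j\mathbf 1_a\|^2\le\frac12\sum_i\frac{(A^a_{ij})^2}{w_i}+\frac\mu n\,\frac{c_a(j)^2}{w_j}.$$
The sum over $j$ is at most $\mu q/n$. As $p_j\ge1/(2n)$, the variance is at most $2\mu q/l_1\le2q$.

For the entrywise rule, the variance is at most
$$\frac{n^2}{4l_1}\sum_{i,j}(A^a_{ij})^2\|g_{ij}\|^2\le\frac{n^2}{l_1}\sum_{i,j}(A^a_{ij})^2\|f_i\|^2\le\frac{2\mu^2q}{l_1}\le2q.\qquad∎$$

*Proof of Theorem 4.* Let $\Pi=I-ZZ^\top$, and let $\Delta$ be the sum over $a$ in (1). By orthogonality,
$$\|(I-XX^\top)x_a\|^2=\|\rho_a\|^2+\|\Pi z_a\|^2 .$$
On the event (2), we bound the second term in two ways. First, since $Fz_a=\mathbf 1_a-u_a$,
$$\|\Pi z_a\|^2\le\frac{64}\gamma z_a^\top\hat Mz_a\le\frac{128}\gamma\big(\mathbf 1_a^\top\hat K\mathbf 1_a+u_a^\top\hat Ku_a\big).$$
Second, $\Pi z_a=\Pi\hat M^+F^\top\hat K(\mathbf 1_a-u_a)$, where
$$\|\Pi\hat M^+\|\le64/\gamma,\qquad\|\Pi\hat M^+F^\top\hat K^{1/2}\|^2=\|\Pi\hat M^+\Pi\|\le64/\gamma.$$
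Combining the two bounds,
$$\|\Pi z_a\|^2\lesssim\min\Big\{\frac{\mathbf 1_a^\top\hat K\mathbf 1_a}\gamma,\ \frac{\|F^\top\hat K\mathbf 1_a\|^2}{\gamma^2}\Big\}+\frac{u_a^\top\hat Ku_a}\gamma.\tag{3}$$

Take the expectation of the right side over the final draws, without conditioning on (2). We have $\mathbb E\hat K=K$ and $\mathbf 1_a^\top K\mathbf 1_a=v_a\phi_a$. By Lemmas 2 and 6, the expectation is at most a constant times
$$v_a\min\Big\{\frac{\phi_a}\gamma,\frac{\psi_a+\beta\mu^3}{\gamma^2}\Big\}+\frac{u_a^\top Ku_a}\gamma .$$
Divide by $v_a$, sum over $a$, and apply Markov's inequality. Now use Lemma 3, $\omega_a\ge v_a/4$ and $\sum_a\psi_a/\gamma\le4\Delta$. With overall probability at least $0.92$,
$$\sum_a\frac{\|(I-XX^\top)x_a\|^2}{\omega_a}\lesssim\Delta+\frac{\beta\mu^5}{\gamma^2}.\tag{4}$$

Let $X_*$ have the orthonormal columns $x_a/\sqrt{\omega_a}$. The singular values of $X^\top X_*$ lie in $[0,1]$. The orthogonal Procrustes formula thus gives an orthogonal $O$ with
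$$\|X-X_*O\|_F^2\le2k-2\|X^\top X_*\|_F^2,$$
and the right side is twice the left side of (4).

Let $r_a$ be row $a$ of $O$. For $i\in S_a$, row $i$ of $X_*O$ is $\sqrt{w_i/\omega_a}\,r_a$. If $i$ is good, then $w_i/\omega_a\ge1/(6\mathcal Cn_*)$. The triangle inequality gives $\|y_i-r_a\|\le2\|X_i-tr_a\|/t$ for every $t>0$, where $X_i$ is row $i$ of $X$. Hence
$$\operatorname{err}(Y)\le4\beta+24\,\mathcal C\frac{n_*}n\|X-X_*O\|_F^2\lesssim\mathcal C\frac{n_*}n\Delta+\frac{\beta\mu^6}{\gamma^2}.$$
The last term is at most $\eta$ by Lemma 2. ∎

*Proof of Corollary 1.* Since $n_a\ge\bar d_i$ for $i\in S_a$, B1 holds with $\mu=\alpha k$. Each block in A1 has eigenvalue one, so A3 gives $d_i-\bar d_i\le\epsilon_2\bar d_i\le\bar d_i$. It follows that $\mathcal C\le d_{\max}/d_{\min}\le2\alpha^2$, and that A1 implies B2′ with gap $\gamma/2$.

By A2, $\xi\le k(k-1)\epsilon_1\le\gamma^2$. Thus Theorem 4(a) applies with $\nu\le\alpha^2+2$. This gives the column count, because $\log(1/\gamma)\lesssim\gamma^{-1/2}$.

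Let $\xi_a$ be the $a$-th term of $\xi$. The three parts of $v_a\psi_a$ satisfy
$$\sum_{i\in S_a}\frac{c_a(i)^2}{d_i}\le\epsilon_2^2v_a,\qquad\sum_{i\notin S_a}\frac{c_a(i)^2}{d_i}\le v_a\xi_a,\qquad\frac n\mu\sum_{i,j}\frac{(A^a_{ij})^2}{d_i}\le2n_ad_{\max}\xi_a\le4\alpha^2v_a\xi_a.$$
The middle inequality is Cauchy–Schwarz. Hence $\sum_a\psi_a\le5\alpha^2\epsilon^2$. Substitute this and $n_*/n\le\alpha/k$ into (1), with $\eta/C$ in place of $\eta$. ∎

## 5 Hard Datasets

We now prove Theorem 5. The datasets consist of dense pieces joined by bridges. A bridge involves a fraction $1/R$ of the points on each side, so it gives a gap of order $1/R^2$ and takes about $R$ columns to find.

*Construction.* Split the points into $4g$ fixed pieces of size $s=Rb$, and split each piece into $R$ cells of size $b$. Group the pieces into $g$ gadgets, each with two *leaves* and two *sockets*. The sockets of gadget $t$ belong to *hubs* $t$ and $t+1$ modulo $k$. Each hub is thus a union of $2g/k$ sockets.

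The hidden choices are independent and uniform. One cell of each piece is marked, and one bit per gadget selects a matching of its leaves to its sockets. For each matched pair, the union of the two marked cells is a *bridge*. Let $A$ be the off-diagonal part of
$$\frac12\sum_{\text{leaves }P}\mathbf 1_P\mathbf 1_P^\top+\frac12\sum_{\text{hubs }H}\frac s{|H|}\mathbf 1_H\mathbf 1_H^\top+\frac12\sum_{\text{bridges }J}\mathbf 1_J\mathbf 1_J^\top .$$
A cluster is a hub together with the leaves matched to its sockets. Each cluster has size $n/k$, and no affinity crosses between clusters. The entries lie in $[0,1]$ and the degrees in $[s/4,s]$. So B1 holds with $\mu=4n/s=16g$.

*The gap.* Let $x$ be a function on one cluster, with means $\bar x_P$ on its leaves and $\bar x_H$ on its hub. Let $V$ be the total squared deviation of $x$ from these means. Let $V'$ be the sum of $(x_i-x_j)^2$ over pairs joining the two cells of a bridge. The Laplacian energy $\mathcal E$ of $x$ is at least $(sV+V')/2$.

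For a bridge pair with $i$ in leaf $P$, write
$$\bar x_P-\bar x_H=(\bar x_P-x_i)+(x_i-x_j)+(x_j-\bar x_H).$$
Squaring and summing over all such pairs gives $b^2\sum_P(\bar x_P-\bar x_H)^2\le3(bV+V')\le6\mathcal E$. Therefore
$$\sum_id_i(x_i-\bar x_H)^2\le sV+s^2\sum_P(\bar x_P-\bar x_H)^2\le(2+6R^2)\mathcal E\le8R^2\mathcal E .$$
If $\sum_id_ix_i=0$, the left side is at least $\sum_id_ix_i^2$. This proves A1 and B2′ with $\gamma=1/(8R^2)$.

*From an embedding to the hidden bits.* Given $Y$, guess each bit by matching the gadget's first leaf to the socket whose mean row is nearer to the mean row of that leaf.

Fix any orthonormal $r_1,\dots,r_k$. The guess is correct if all three means are at distance less than $\sqrt2/4$ from their cluster vectors. A wrong guess therefore forces one piece of the gadget to contribute at least $s/8$ to the total squared error. Hence
$$\operatorname{err}(Y)\ge\frac{\#\{\text{wrong guesses}\}}{32g}.\tag{5}$$

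Call a gadget *opened* once a column in one of its marked cells is read, and then reveal all of its hidden choices to the algorithm. A column in an unmarked cell reveals only that the cell is unmarked. Given the algorithm's observations and its internal randomness, the bits of the $u$ unopened gadgets are independent and fair. With conditional probability at least $1/2$, at least $u/2$ guesses are wrong. By (5), we then have $\operatorname{err}(Y)\ge u/(64g)$.

*Proof of (i).* A query to an unopened gadget that has received fewer than $R/2$ earlier queries opens it with conditional probability at most $2/R$. Out of $l$ queries, at most $2l/R$ gadgets receive $R/2$ or more. The expected number of opened gadgets is thus at most $4l/R\le g/6$.

By Markov's inequality, $u\ge g/2$ with probability at least $2/3$. Hence $\operatorname{err}(Y)\ge1/128$ with probability at least $1/3$.

*Proof of (ii).* A uniform column opens a given gadget with probability $p=1/(gR)$. For $l\le\frac14gR\ln g$,
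$$\mathbb Eu=g(1-p)^l\ge ge^{-2pl}\ge\sqrt g.$$
Since $(1-2p)^l\le(1-p)^{2l}$, the events that two gadgets stay unopened are negatively correlated. Thus $\operatorname{Var}u\le\mathbb Eu$.

By Chebyshev's inequality, $u\ge\sqrt g/2$ with probability at least $1-4/\sqrt g\ge2/3$. Hence $\operatorname{err}(Y)\ge1/(128\sqrt g)$ with probability at least $1/3$. ∎

For sampling without replacement, the probability in (ii) changes by at most $l^2/n$, which tends to zero as $b$ grows.
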